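# A Projection-Based Approach to the Sample Complexity of Predictive Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive imitation learning fits a policy to noisy demonstrations through multi-step state predictions. For linear systems, Balim, Hu, Zhang and Li bound its error by a term that decays with the sample size plus a term proportional to the state-noise variance. However, their proof relies on repeated self-normalized martingale estimates and on a bound for the expert trajectory. In this paper, we give a short proof that needs neither. After one orthogonal change of coordinates in the time index, the theorem follows from the textbook singular value bounds for three Gaussian matrices. We recover the original explicit constants. Furthermore, we extend the guarantee to predictors that are learned jointly with the policy.

## I. Introduction

Imitation learning (IL) builds a controller from recordings of an expert. When the recorded states are noisy, the same noise enters both the regressors and the residuals, and least-squares methods become biased. A finite-sample guarantee must separate this bias from the part of the error that more data can remove.

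Balim, Hu, Zhang and Li [1] give such a guarantee for their method, *Predictive Imitation Learning* (PIL). Their main result is the learning-error theorem of [1, Sec. IV], made explicit in [1, App. B]. Its proof combines covariance concentration with the self-normalized martingale inequality of [2], in the matrix form of [3]. We know of no other proof. The same tools are used in [4] for identification from noisy states. They accommodate regressors driven by past noise, but they also require an upper bound on those regressors.

In the model of [1], however, the expert trajectory is deterministic, which makes older ideas available. Rotating Gaussian samples so that their mean occupies only a few coordinates is the classical reduction for the noncentral Wishart distribution [5], [6]. Related non-asymptotic bounds for signal-plus-noise matrices appear in [7]. Regression on a noisy deterministic design is analyzed in [8] by the standard device of comparing the loss at two parameter values. We borrow both the rotation and the loss comparison.

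*Contribution:* We prove the learning-error theorem of [1] from Gaussian covariance concentration alone, a tool that the original proof also needs. The martingale estimates, the union bound over the horizon and the stability argument are all removed. A separate short argument covers jointly learned predictors, whereas the proof in [1] substitutes the true ones. The comparison with behavior cloning in [1] is a different result and is not treated here.

*Notation:* We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\rm Fro}$ for the Frobenius norm. The semidefinite order is $\succeq$, and $\|x\|_Q^2=x^\top Qx$.

## II. Problem Setup and Preliminaries

An expert applies $u_t=K^\star x_t\in\mathbb R^m$ to the system $x_{t+1}=Ax_t+Bu_t$, starting from a fixed $x_0\in\mathbb R^n$. Thus $x_{t+1}=Fx_t$ with $F=A+BK^\star$. For $0\le t\le T$ the learner observes
$$y_t=x_t+\xi_t,\qquad v_t=K^\star x_t+\eta_t,$$
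where the vectors $\xi_t\sim\mathcal N(0,\Sigma_\xi)$ and $\eta_t\sim\mathcal N(0,\Sigma_\eta)$ are all independent.

A prediction horizon $H\ge1$ leaves $N=T-H+1$ windows of data. With $G_0=I$ and weights $Q,R,P\succeq0$ such that $R+B^\top PB\succ0$, the PIL loss is
$$\mathcal L(K,G)=\sum_{t=0}^{N-1}\sum_{\tau=1}^{H}\Big(\|y_{t+\tau}-G_\tau y_t\|_Q^2+\|v_{t+\tau-1}-KG_{\tau-1}y_t\|_R^2+\|(G_\tau-(A+BK)G_{\tau-1})y_t\|_P^2\Big).$$
The controller analyzed in [1, App. A–B] is $\widehat K=\arg\min_K\mathcal L(K,G^\star)$, where $G^\star_\tau=F^\tau$.

We use one external result.

**Fact 1** (Gaussian singular values, [9, Thm. II.13]; see also [10, Cor. 5.35]). *Let $\Gamma\in\mathbb R^{p\times q}$ have independent $\mathcal N(0,\Sigma)$ columns, and let $s\ge0$. Each of the inequalities*
$$\Gamma\Gamma^\top\preceq(\sqrt q+\sqrt p+s)^2\,\Sigma,\qquad \Gamma\Gamma^\top\succeq\max\{\sqrt q-\sqrt p-s,0\}^2\,\Sigma$$
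*fails with probability at most $e^{-s^2/2}$.*

The references treat $\Sigma=I$, and multiplying by $\Sigma^{1/2}$ gives the general case. We also use rotation invariance: if $V$ has orthonormal columns and is independent of $\Gamma$, then $\Gamma V$ again has independent $\mathcal N(0,\Sigma)$ columns.

## III. Proposed Solution

We first recall the existing argument and then describe its replacement. Let $X,\Xi,Y\in\mathbb R^{n\times N}$ have columns $x_t,\xi_t,y_t$ for $0\le t<N$, so that $Y=X+\Xi$.

### A. Martingale-Based Analysis

The proof in [1] expands the error into correlations between states and noises. Three of these are controlled by self-normalized inequalities with regularized Gram matrices. Undoing the normalization requires an upper bound on $XX^\top$, which is derived from stability of $A$ and boundedness of the inputs.

### B. Projection-Based Analysis

The signal $X$ occupies at most $n$ of the $N$ time directions. For $N>n$, fix a deterministic orthogonal matrix $[U\ \ U_\perp]$ with $U\in\mathbb R^{N\times n}$ and $XU_\perp=0$. Set
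$$Z=\Xi U\in\mathbb R^{n\times n},\qquad Z_\perp=\Xi U_\perp=YU_\perp\in\mathbb R^{n\times(N-n)}.$$
Both matrices have independent $\mathcal N(0,\Sigma_\xi)$ columns. Inserting $I=UU^\top+U_\perp U_\perp^\top$ gives
$$YY^\top=(XU+Z)(XU+Z)^\top+Z_\perp Z_\perp^\top,\tag{1}$$
$$\Xi Y^\top=ZU^\top Y^\top+Z_\perp Z_\perp^\top.\tag{2}$$
Only $Z$ interacts with the signal, and its distribution does not depend on $N$ or $X$. The large block $Z_\perp$ appears only through its own Gram matrix, which produces the bias.

## IV. Performance Guarantees

Following [1], let $\psi_\xi=\|\Sigma_\xi\|$, $\psi_\eta=\|\Sigma_\eta\|$, $\psi_K=\|K^\star\|$ and $\phi_\xi=\lambda_{\min}(\Sigma_\xi)$. For $\delta\in(0,1)$, define
$$\psi_G=\max\Big\{\sum_{j=0}^{H-1}\|F^j\|,\ \sum_{j=0}^{H-1}\|F^j\|^2\Big\},\qquad W=(R+B^\top PB)^{-1}R,$$
$$d=\max\{m,n\},\qquad s=\sqrt{2\log(4/\delta)},\qquad r_k=\sqrt k+\sqrt n+s.$$
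The only condition on the trajectory is the coverage assumption of [1].

**Assumption 1.** $XX^\top\succeq\phi_xNI$ for some $\phi_x\ge0$ with $\phi:=\phi_x+\phi_\xi>0$.

**Theorem 1** (learning error). *Under Assumption 1, if $N\ge128n+64\log(4/\delta)$, then with probability at least $1-\delta$,*
$$\|\widehat K-K^\star\|\le\frac{\kappa_1}{\sqrt{T-H+1}}+\kappa_2\|\Sigma_\xi\|,\tag{3}$$
*where*
$$\kappa_1=\|W\|\sqrt{\frac2\phi}\Big(r_m\sqrt{H\psi_\eta}+r_n\psi_K\psi_G\sqrt{\psi_\xi}\Big),\qquad \kappa_2=\frac{25\,\psi_K\psi_G\|W\|}{8\phi}.$$

*Proof Sketch.* There are three steps.

1. *Bounding the two blocks:* Fact 1 controls $Z$ and $Z_\perp$, and (1) gives $YY^\top\succeq\frac12\phi NI$.
2. *Splitting the error:* By (2), the normal equation separates into input noise, a term linear in $Z$, and a term quadratic in $Z_\perp$.
3. *Bounding the input noise:* Given the state noise, only an $m\times n$ Gaussian block of the input noise matters.

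The complete proof is in Appendix A.

Theorem 1 allows unstable systems and singular noise covariances, and its sample-size condition involves no system parameter. For bounded trajectories, the same proof also gives the constants of [1, App. B].

**Corollary 1** (constants of [1]). *In the setting of Theorem 1, suppose that $\|X\|^2\le\psi_xN$. Then (3) also holds with*
$$\kappa_1=\frac{2\psi_G\|W\|}{\phi}(C_1+C_2),\qquad\kappa_2=\frac{4\psi_K\psi_G\|W\|}{\phi},$$
*where*
$$C_1^2=8d(1+\psi_x)(\psi_\eta+\psi_K^2\psi_\xi\psi_G)\log\frac{15H\sqrt{1+\psi_x^2}}{\delta},\qquad C_2^2=8d\,\psi_\eta(1+2\psi_\xi)\log\frac{30\sqrt{1+\psi_\xi}}{\delta}.$$

Appendix B contains this comparison. It also explains two necessary corrections to the printed statement of [1]: the sums in $\psi_G$ must include $G_0$, and the sample-size condition must be placed on $N$.

We now go beyond the estimator analyzed in [1] and let the predictors be learned. Suppose that, for some $\mu>0$,
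$$\|g\|_Q^2+\|k\|_R^2+\|g-Bk\|_P^2\ge\mu\|k\|^2\qquad\text{for all }g\in\mathbb R^n,\ k\in\mathbb R^m.\tag{4}$$
If $R\succ0$, one can take $\mu=\lambda_{\min}(R)$. Such a $\mu$ also exists if $Q\succ0$, since the left side is then positive definite.

**Theorem 2** (jointly learned predictors). *Assume (4) and the hypotheses of Theorem 1. With probability at least $1-\delta$, every pair with $\mathcal L(K,G)\le\mathcal L(K^\star,G^\star)$, and hence every joint minimizer, satisfies*
$$\|K-K^\star\|\le\sqrt{\frac{8n}{\mu\phi}}\left(\frac{\bar r\big(H\sqrt{\|R\|\psi_\eta}+2b\sqrt{\psi_\xi}\big)}{\sqrt{T-H+1}}+\frac{2b}{\sqrt\phi}\|\Sigma_\xi\|\right),$$
*where*
$$\bar r=2\sqrt d+\sqrt{2\log(20H/\delta)},\qquad b=\sum_{\tau=1}^H\Big(\|Q\|^{1/2}(1+\|F^\tau\|)+\|R\|^{1/2}\|K^\star F^{\tau-1}\|\Big).$$

*Proof Sketch.* The loss need not be convex, but every prediction is a matrix times $Y$. Comparing the two losses therefore bounds the error by the projection of the noise onto the row space of $Y$. The splitting of Section III-B controls this projection. The complete proof is in Appendix C.

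## V. Conclusion

The learning-error bound for PIL follows from one orthogonal splitting of the samples. The state noise along the expert trajectory gives a decaying error, and the remaining state noise gives the bias. The argument uses the Gaussian noise and deterministic expert dynamics assumed in [1]. Process noise is not considered here.

## Appendix

### A. Sample Complexity Analysis

*Proof of Theorem 1.* Put $\lambda=\phi N/2$. The sample-size condition gives $r_n^2\le8n+2s^2\le N/16$.

**Step 1: the two blocks.** Apply Fact 1 to $Z$ and $Z_\perp$, noting that $\sqrt{N-n}\pm(\sqrt n+s)$ lies within $r_n\le\sqrt N/4$ of $\sqrt N$. With probability at least $1-3\delta/4$,
$$ZZ^\top\preceq r_n^2\Sigma_\xi\preceq\tfrac1{16}N\Sigma_\xi,\qquad \tfrac9{16}N\Sigma_\xi\preceq Z_\perp Z_\perp^\top\preceq\tfrac{25}{16}N\Sigma_\xi.\tag{5}$$
Condition on any realization of the state noise that satisfies (5). By (1) and the inequality $\|a+z\|^2\ge\frac12\|a\|^2-\|z\|^2$,
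$$YY^\top\succeq\tfrac12XX^\top-ZZ^\top+Z_\perp Z_\perp^\top\succeq\tfrac12\big(XX^\top+N\Sigma_\xi\big)\succeq\lambda I.\tag{6}$$

**Step 2: the error.** Below, $j$ runs over $0,\dots,H-1$. Let $E=[\eta_0,\dots,\eta_{T-1}]$, and let $J_j\in\mathbb R^{T\times N}$ be the column selector with $EJ_j=[\eta_j,\dots,\eta_{j+N-1}]$.

At $G=G^\star$ and $K=K^\star+\Delta$, the state residuals do not depend on $\Delta$. The input residuals are the columns of $EJ_j-K^\star F^j\Xi-\Delta F^jY$, and the consistency residuals are those of $-B\Delta F^jY$. As in [1], the normal equation is therefore
$$(R+B^\top PB)\,\Delta\,S=R\sum_j(EJ_j-K^\star F^j\Xi)(F^jY)^\top,\qquad S=\sum_jF^jY(F^jY)^\top\succeq YY^\top.$$
Set $D_j=(F^jY)^\top S^{-1}$ and $D=\sum_jJ_jD_j$. Solving for $\Delta$ and substituting (2) yields
$$\widehat K-K^\star=W\Big(ED-K^\star\sum_jF^jZU^\top D_j-K^\star\sum_jF^jZ_\perp Z_\perp^\top(F^j)^\top S^{-1}\Big).\tag{7}$$
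Since $\sum_jD_j^\top D_j=S^{-1}\preceq I/\lambda$, we have $\|D_j\|\le1/\sqrt\lambda$. By Cauchy–Schwarz, also $\|Dz\|\le\sum_j\|D_jz\|\le\sqrt{H/\lambda}\,\|z\|$ for all $z$.

**Step 3: the input noise.** Under our conditioning, $D$ is a fixed matrix with $n$ columns. Hence $D=OO^\top D$ for a fixed $O\in\mathbb R^{T\times n}$ with orthonormal columns. Fact 1 gives $\|EO\|\le r_m\sqrt{\psi_\eta}$, except with probability $\delta/4$. Taking norms in (7) and using (5), we obtain, with total probability at least $1-\delta$,
$$\|\widehat K-K^\star\|\le\|W\|\left(r_m\sqrt{\psi_\eta}\,\|D\|+\psi_K\psi_G\,r_n\sqrt{\frac{\psi_\xi}{\lambda}}+\psi_K\psi_G\frac{25N\psi_\xi}{16\lambda}\right).\tag{8}$$
Substituting $\|D\|\le\sqrt{H/\lambda}$ and $\lambda=\phi N/2$ gives (3). ∎

### B. Comparison against the Original Constants

*Proof of Corollary 1.* We bound the terms of (8) differently. By definition, $\|D\|\le\psi_G\|Y\|/\lambda$. By (5), $\|\Xi\|^2\le\|Z\|^2+\|Z_\perp\|^2\le2N\psi_\xi$. Together with $\phi\le\psi_x+\psi_\xi$, this gives
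$$\|Y\|\le\sqrt N\big(\sqrt{\psi_x}+\sqrt{2\psi_\xi}\big),\qquad \frac1{\sqrt\lambda}=\frac{\sqrt\lambda}{\lambda}\le\frac{\sqrt N}{\lambda}\big(\sqrt{\psi_x/2}+\sqrt{\psi_\xi}\big).$$
The right side of (8) is thus at most
$$\frac{2\psi_G\|W\|}{\phi}\left[\frac{r_d\sqrt{\psi_x}\big(\sqrt{\psi_\eta}+\psi_K\sqrt{\psi_\xi/2}\big)+r_d\sqrt{2\psi_\eta\psi_\xi}}{\sqrt N}+\Big(\frac{r_n}{\sqrt N}+\frac{25}{16}\Big)\psi_K\psi_\xi\right].$$
The coefficient $r_n/\sqrt N+25/16$ is less than $2$. By Cauchy–Schwarz,
$$r_d^2\le d(2+s)^2\le\tfrac{16}3d\big(\tfrac65+\tfrac{s^2}2\big)\le\tfrac{16}3d\log\tfrac{15}\delta,\qquad\big(\sqrt{\psi_\eta}+\psi_K\sqrt{\psi_\xi/2}\big)^2\le\tfrac32(\psi_\eta+\psi_K^2\psi_\xi).$$
Since $\psi_G\ge1$, the two summands in the numerator are at most $C_1$ and $C_2$, respectively. ∎

**The value of $\psi_x$.** The calculation in [1] uses $\|A^t\|\le\psi_A\rho_A^{t-1}$ for $t\ge1$, $\|B\|\le\psi_B$, and $\|x_0\|,\|u_t\|\le\psi_u$, with $\rho_A<1$ and, implicitly, $\psi_A,\psi_B\ge1$. Under these bounds, summing the geometric series in $x_t=A^tx_0+\sum_{i<t}A^{t-1-i}Bu_i$ gives
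$$\|x_t\|\le\psi_u\psi_A\psi_B\frac{3-2\rho_A}{1-\rho_A}.$$
The square of the right side is the $\psi_x$ of [1], which is therefore admissible in Corollary 1.

**The printed statement.** The bound in [1] is printed with an equality sign, which we read as an inequality. Two further points need correction.

- The sums defining $\psi_G$ are printed over $G_1,\dots,G_H$, but the proof in [1] uses them over $G_0,\dots,G_{H-1}$, as we do.
- The main text of [1] asks for $T\gtrsim n\log(1/\delta)$, while its appendix prints a threshold with an extra factor $\psi_\xi/\phi_\xi^2$. The covariance concentration used there needs $N\gtrsim n+\log(1/\delta)$, and this is all that we assume.

One example shows that both corrections are needed. Take $m=n=1$, $A=K^\star=0$, $R=x_0=\psi_\eta=1$, $\psi_\xi\ge1$ and $H=T$, so that $N=1$. The error is $W\eta_0/y_0$, whose absolute value has a $(1-\delta)$-quantile of order $1/(\delta\sqrt{\psi_\xi})$ for small $\delta$. With the printed $\psi_G$, the bound is zero. With the corrected $\psi_G$, the bound is still only polylogarithmic in $1/\delta$ when $T$ and $\psi_\xi$ are $O(\log(1/\delta))$. Hence neither a large $T$ nor a large noise variance can replace the condition on $N$.

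### C. Jointly Learned Predictors

*Proof of Theorem 2.* On the event (5), inequality (6) holds, and $V=Y^\top(YY^\top)^{-1/2}$ has $n$ orthonormal columns. Let $\Xi_\tau=[\xi_\tau,\dots,\xi_{\tau+N-1}]$. Form $\Omega$ and $M$ by stacking, for $\tau=1,\dots,H$, the blocks
$$\Omega_\tau=\begin{bmatrix}Q^{1/2}(\Xi_\tau-F^\tau\Xi)\\R^{1/2}(EJ_{\tau-1}-K^\star F^{\tau-1}\Xi)\\0\end{bmatrix},\qquad M_\tau=\begin{bmatrix}Q^{1/2}(G_\tau-F^\tau)\\R^{1/2}(KG_{\tau-1}-K^\star F^{\tau-1})\\P^{1/2}(G_\tau-(A+BK)G_{\tau-1})\end{bmatrix}Y.$$
Then $\mathcal L(K,G)=\|\Omega-M\|_{\rm Fro}^2$, $\mathcal L(K^\star,G^\star)=\|\Omega\|_{\rm Fro}^2$, and $M=MVV^\top$. The assumed inequality between the losses gives
$$\|M\|_{\rm Fro}^2\le2\operatorname{tr}\big((\Omega V)^\top MV\big)\le2\sqrt n\,\|\Omega V\|\,\|M\|_{\rm Fro}.$$
Apply (4) to each column of $M_1$, with $g=(G_1-F)y_t$ and $k=(K-K^\star)y_t$. By (6), $\|M\|_{\rm Fro}^2\ge\mu\lambda\|K-K^\star\|^2$. Therefore
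$$\|K-K^\star\|\le\sqrt{\frac{8n}{\mu\phi N}}\;\|\Omega V\|.\tag{9}$$

It remains to bound $\Omega V$, which does not depend on $(K,G)$. The matrix $V$ is independent of $E$, and $U,U_\perp$ are deterministic. By Fact 1 and a union bound over $3H+2\le5H$ events, outside a further event of probability at most $\delta/4$,
$$\|EJ_jV\|\le\bar r\sqrt{\psi_\eta},\qquad\|\Xi_\tau U\|\le\bar r\sqrt{\psi_\xi},\qquad\|\Xi_\tau U_\perp\|\le(\sqrt N+\bar r)\sqrt{\psi_\xi}$$
for all $0\le j<H$ and $0\le\tau\le H$.

The matrix $U_\perp^\top V$ has norm at most $1$. It also equals $Z_\perp^\top(YY^\top)^{-1/2}$, so its norm is at most $2\sqrt{\psi_\xi/\phi}$ by (5) and (6). Hence
$$\|\Xi_\tau V\|\le\|\Xi_\tau U\|+\|\Xi_\tau U_\perp\|\,\|U_\perp^\top V\|\le2\bar r\sqrt{\psi_\xi}+2\psi_\xi\sqrt{N/\phi}.$$
Summing the norms of the blocks of $\Omega V$ gives
$$\|\Omega V\|\le H\bar r\sqrt{\|R\|\psi_\eta}+2b\big(\bar r\sqrt{\psi_\xi}+\psi_\xi\sqrt{N/\phi}\big).$$
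Substituting this into (9) completes the proof. ∎
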